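# Can One Feature Tree Serve Every Error Level? Sequential Discrimination of Two Centered Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal from one of two known centered Gaussian classes is observed through adaptively chosen linear features, until it can be classified with both error probabilities at most $e^{-L}$. Gribonval suggested obtaining such a test by pruning the feature tree of adaptive discriminant analysis (ADA). We determine how far this idea can be improved when the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in a fixed interval $[a,b]$ with $a<1<b$. Under class $y$, every test needs at least $L/D_y-O(1)$ features on average, where $D_y$ is the sum of the Kullback–Leibler divergences attached to $a$ and to $b$. Our main result bounds the excess over $L/D_y$ from below: if one tree is pruned at $K$ levels $L$ that are at least $K$ apart, one of the tests needs $\Omega(K)-O(1)$ additional features. When $a$ and $b$ have large enough multiplicities, this is tight up to constants for every bounded set of levels. A tree built for one level then attains $L/D_y+O(1)$, whereas the best tree for all levels up to $L$ loses $\Theta(\sqrt L)$ features. For the eigenvalues of the original ADA experiment, in large dimension, the optimum is about $0.89L$, while pruned ADA needs at least $3.14L-O(1)$.**

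***Index Terms*—Adaptive discriminant analysis, classification tree, lower bound, multistage test, pruning, sequential testing.**

## I. Introduction

Many methods of dimension reduction produce nested subspaces. Principal components, or the largest coefficients in an orthonormal basis, can be ranked once and then truncated at whatever accuracy is required. Decision trees are used in the same way: a tree is grown first and pruned afterwards.

Gribonval [1] brought this principle to classification. His adaptive discriminant analysis (ADA) observes a signal through a sequence of projections, each of which maximizes the mutual information with the class given the values already seen. For two centered Gaussian classes, he proved that ADA reads eigenvectors of $\Sigma_0^{-1}\Sigma_1$ in an order that can depend on the signal. He proposed to prune the resulting tree with a stopping rule of Wald's type [1, Remark 3], and left the design of such a test open [1, Sec. VI].

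Two questions arise. How many features does the best sequential test need, if all linear features are allowed? And is anything lost by growing the tree before the target error is known? We answer both for centered Gaussian classes whose extreme eigenvalues lie on opposite sides of 1 and have large multiplicities. The first answer is exact up to an additive constant. The second is that pruning has an unavoidable cost, whose order we determine for every bounded set of error levels.

Section II reviews earlier work, and Section III defines trees and their prunings. The theorems are stated in Section IV. Section V describes the tree that attains the lower bound. The proofs are in the Appendix.

## II. From Fixed Projections to Sequential Tests

### A. Fixed and Adaptive Projections

For two centered Gaussians, the fixed projections that maximize the usual divergences are spanned by extreme eigenvectors of $\Sigma_0^{-1}\Sigma_1$; see [2], and [3] for unequal means. Adaptive projections for Gaussian mixtures have been studied since [1] in [4]–[6], mostly through greedy criteria, and [4] combines them with a sequential test. We know of no earlier determination of the optimal expected number of such projections.

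### B. Sequential Design

Wald's test [7] stops when the log-likelihood ratio leaves an interval. Chernoff [8] added a choice of experiments. For two classes, his rule takes the experiment with the largest divergence under the class that is currently more likely, and it does not depend on the target error. Second-order efficiency was studied by Keener [9], and the gains of adaptivity in [10]–[12].

In these works, the law of an observation depends only on the class and on the chosen experiment. This covers eigenvector features. It does not cover general projections of a single signal, because observing one projection changes the conditional law of the others. Our results come from this dependence.

### C. Borrowed Ideas

Our construction uses two known ideas. The first is folklore on linear queries: an inner product $\sum_{j\le n}U_jV_j$ can be evaluated with $n+1$ adaptive queries, by reading the $U_j$ first. The second comes from multistage testing, in particular from Bartroff [13]: a boundary is approached in rapidly shrinking stages, each of which aims short of it. The new ingredients are a balance identity for adaptive projections, the lower bound derived from it, and a way of chaining an unbounded number of stages at bounded total cost.

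## III. Feature Trees and Their Prunings

Under class $y\in\{0,1\}$, the signal $X\in\mathbb R^N$ has law $\mathcal N(0,\Sigma_y)$, with $\Sigma_y$ known and invertible. We write $\mathcal P_y$ and $\mathbb E_y$ for probability and expectation under class $y$.

A *tree* is a rule that selects vectors $g_1,g_2,\ldots\in\mathbb R^N$. Each $g_t$ is a measurable function of the earlier features $\langle X,g_s\rangle$, $s<t$, and possibly of an independent random seed.

A *test of level $L\ge1$* on a tree is a stopping time $\tau$, together with a decision based on the seed and the first $\tau$ features, whose error probability is at most $e^{-L}$ under each class. Tests on the same tree are prunings of that tree. They need not be likelihood ratio tests, and their stopping times need not be ordered.

*Definition 1:* The *spread* $h(\mathcal L)$ of a nonempty bounded set $\mathcal L\subset[1,\infty)$ is the largest integer $K$ such that $\mathcal L$ contains $K$ levels at mutual distances at least $K$.

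*Remark 1:* Let $h=h(\mathcal L)$. A maximal $(h+1)$-separated subset of $\mathcal L$ has at most $h$ points, and every level of $\mathcal L$ is within $h+1$ of one of them.

## IV. Sequential Tests for Two Gaussian Classes

### A. Notations

Fix $0<a<1<b$. We assume throughout that the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in $[a,b]$. Put
$$\kappa(\lambda):=\tfrac12(\lambda-1-\log\lambda),\qquad D_1:=\kappa(a)+\kappa(b),\qquad D_0:=\kappa(1/a)+\kappa(1/b).$$
Here $\kappa(\lambda)$ is the Kullback–Leibler divergence of $\mathcal N(0,\lambda)$ from $\mathcal N(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $b$ and may change from line to line. In particular, they do not depend on $N$.

### B. Arbitrary Trees

*Theorem 1:* Consider any tree, in any dimension, and let $y\in\{0,1\}$.

a) Every test of level $L$ satisfies $\mathbb E_y\tau\ge(L-3)/D_y$.

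b) Let $\mathcal L\subset[1,\infty)$ be nonempty and bounded. For each $L\in\mathcal L$, let $\tau_L$ be a test of level $L$ on this tree. Then
$$\sup_{L\in\mathcal L}\Big(\mathbb E_y\tau_L-\frac{L}{D_y}\Big)\ \ge\ c\,h(\mathcal L)-C.\tag{1}$$

*Theorem 2:* Let $\mathcal L\subset[1,\infty)$ be nonempty and bounded. Assume that $a$ and $b$ are eigenvalues of multiplicity at least $C\,h(\mathcal L)\sup\mathcal L$. Then there is one tree, with a test $\tau_L$ of level $L$ for each $L\in\mathcal L$, such that
$$\mathbb E_y\tau_L\ \le\ \frac{L}{D_y}+C\,h(\mathcal L)\qquad\text{for all }L\in\mathcal L\text{ and }y\in\{0,1\}.\tag{2}$$

The following two cases are the extreme ones. Their upper bounds assume the multiplicities required in Theorem 2.

*Example 1:* A single level has spread 1. The optimal expected number of features is therefore $L/D_y+O(1)$, and one test attains it under both classes.

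*Example 2:* The interval $[1,L_0]$ has spread $\sqrt{L_0}+O(1)$. The smallest worst-case excess of a tree that serves all these levels is therefore $\Theta(\sqrt{L_0})$ as $L_0\to\infty$.

This loss occurs at most levels. Take any tree, with a test for each level, and let $e\ge1$. By (1), the levels at which the excess under class $y$ is at most $e$ form a set of spread at most $Ce$. By Remark 1, this set has outer measure at most $Ce^2$. For large $L_0$, the excess thus exceeds $c\sqrt{L_0}$ outside one percent of $[1,L_0]$.

### C. Eigenvector Trees

An *eigenvector tree* selects its vectors from a fixed $\Sigma_0$-orthogonal basis of eigenvectors of $\Sigma_0^{-1}\Sigma_1$. ADA is such a tree [1, Thm. 2]. By [1, Thm. 3(e)], its choice between the eigenvalues $a$ and $b$ depends on the data when
$$\kappa(b)>\kappa(a)\quad\text{and}\quad\kappa(1/a)>\kappa(1/b).\tag{3}$$
This holds, for instance, when $ab=1$.

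*Theorem 3:*

a) Every test of level $L$ on an eigenvector tree satisfies
$$\mathbb E_1\tau\ge\frac{L-3}{\max\{\kappa(a),\kappa(b)\}},\qquad \mathbb E_0\tau\ge\frac{L-3}{\max\{\kappa(1/a),\kappa(1/b)\}}.$$

b) Assume (3), and assume that $a$ and $b$ have multiplicity at least $CL$. Every test of level $L$ on the ADA tree with equal priors satisfies
$$\mathbb E_1\tau\ge\frac{L}{\kappa(a)}-C,\qquad \mathbb E_0\tau\ge\frac{L}{\kappa(1/b)}-C.$$

Thus the best tree gains the *sum* of the two extreme divergences per feature, and an eigenvector tree gains at most the *larger* one. Under (3), ADA gains at most the *smaller* one.

*Example 3:* The experiment of [1, Sec. V] has $a=1/4$ and $b=4$. With these eigenvalues and multiplicities at least $CL$, the following values hold under either class.

| Tree | Expected number of features |
|---|---|
| ADA, with any stopping rule | at least $3.14L-O(1)$ |
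| Any eigenvector tree | at least $1.23L-O(1)$ |
| Best tree for level $L$ | $\tfrac89L+O(1)$ |

For $a=1/b$ and $b\to\infty$, the ratio $D_1/\kappa(a)$ between the first and last coefficients tends to infinity.

## V. A Tree That Attains the Bound

### A. A Balance Identity

Change coordinates so that $\Sigma_1=\mathrm{Id}$, and put $H:=ab\,\Sigma_0$. The spectrum of $H$ lies in $[a,b]$.

We may assume that the $g_t$ are orthonormal and that stopping times are at most $N$. Indeed, a redundant feature can be replaced by a new one without losing information, Gram–Schmidt orthonormalization preserves the information, and $N$ independent features determine $X$. Under $\mathcal P_1$, each $\xi_t:=\langle X,g_t\rangle$ is then standard normal and independent of the past.

Let $P_t$ be the orthogonal projector onto $\mathcal V_t:=\operatorname{span}\{g_1,\ldots,g_t\}$. Let $H_t$ be the compression of $H$ to $\mathcal V_t$, and let $x_t:=P_tX$. Multiplying the successive conditional densities gives the same log-likelihood ratio of class 1 to class 0 as for fixed directions:
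$$S_t=\tfrac12\langle x_t,(abH_t^{-1}-\mathrm{Id})x_t\rangle+\tfrac12\log\det H_t-\tfrac t2\log ab.\tag{4}$$
Define
$$\psi(\lambda):=\frac{(b-\lambda)(\lambda-a)}{2\lambda},\qquad M_t:=\langle x_t,\psi(H_t)x_t\rangle,\qquad F_t:=\operatorname{tr}\kappa(H_t).$$
Both $M_t$ and $F_t$ are nonnegative, since the spectrum of $H_t$ lies in $[a,b]$. We call $r_t:=(\mathrm{Id}-P_t)Hx_t$ the *residual*. All these quantities can be computed from the observations.

*Lemma 1:* Let $\theta_t:=\langle g_t,Hg_t\rangle$.

a) We have $S_t+M_t+F_t=D_1t+Z_t$, where $Z$ is the $\mathcal P_1$-martingale with $Z_0=0$ and
$$Z_t-Z_{t-1}=\tfrac12(a+b-1-\theta_t)(\xi_t^2-1)-\xi_t\langle g_t,r_{t-1}\rangle.$$

b) For $s\le t$, we have $\langle x_s,\psi(H_t)x_s\rangle\le M_s$.

c) We have $0\le F_t-F_{t-1}\le C\min\{1,\ |\theta_t-1|+\|P_{t-1}Hg_t\|\}$.

d) We have $r_t=(\mathrm{Id}-P_t)(r_{t-1}+\xi_tHg_t)$. If $a$ and $b$ are the only eigenvalues of $H$, then $M_t\le\|r_t\|^2/(2a)$.

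One may read $M_t$ as evidence that has been prepared but not yet observed, and $F_t$ as a permanent loss. An efficient test must have a small $M_t$ when it stops. The proof of Theorem 1 shows that making $M_t$ small at $K$ well-separated times forces a loss of order $K$.

### B. Planes and Blocks

Pair orthonormal eigenvectors of $H$ with eigenvalues $a$ and $b$. This gives mutually orthogonal invariant planes, and the components of $X$ in different planes are independent under both classes. A plane is *fresh* if no feature has used it yet. Each plane has an orthonormal basis $(u,v)$ in which
$$H=\begin{pmatrix}1&\beta\\ \beta&a+b-1\end{pmatrix},\qquad\beta:=\sqrt{(b-1)(1-a)},$$
because this matrix has trace $a+b$ and determinant $ab$.

By Lemma 1, reading $u$ in a fresh plane leaves $F$ unchanged and adds $\beta\xi_tv$ to the residual. If $U$ and $V$ are the coordinates of $X$ in the plane, the log-likelihood ratio of the whole plane is
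$$\tfrac12(a+b-2)U^2-\beta UV-\tfrac12\log ab.\tag{5}$$

A *block of size $n$* reads $U_1,\ldots,U_n$ in $n$ fresh planes, and then the single linear feature $\sum_jU_jV_j$. By (5), it obtains the log-likelihood ratio of $n$ planes from $n+1$ features. This ratio has mean $nD_1$ under class 1 and $-nD_0$ under class 0.

### C. The Relay

A block loses one feature, and its outcome fluctuates by order $\sqrt n$. To raise $S$ by a prescribed amount $d$ with bounded mean error, we use about $\log\log d$ stages. A block at each stage would lose that many features. Instead, the last feature of each stage moves a small part of the residual onto the vector $u$ of a fresh plane. The last feature of the next stage is then close to that $u$, so it loses almost nothing.

The procedure Relay$(d)$ for class 1 runs on fresh planes, with its own $S,M,F,r$ started at zero. Let $R_*$ be a large constant, and put
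$$R_1:=\sqrt d,\qquad R_{i+1}:=R_i^{3/4},\qquad z_0:=d,\qquad z_i:=R_i^{5/4}\quad(i\ge1).$$
Let $J$ be the number of indices with $R_i\ge R_*$. Write $f_i$ for the value of $d-S-M$ after stage $i$, so that $f_0=d$. Stage $i=1,\ldots,J$ has three steps.

Step 1) Choose the integer $n_i\in[0,2z_{i-1}/D_1]$ for which $f_{i-1}-D_1n_i$ is closest to $z_i$.

Step 2) Read $u$ in $n_i$ fresh planes. Let $\rho_i$ be the residual at this point.

Step 3) Let $u_i^*$ be the vector $u$ of one more fresh plane. Read the unit vector $g_i^*$ in the direction of $\rho_i-R_{i+1}u_i^*$.

The vectors read are orthonormal. The relay for class 0 is obtained by exchanging the classes, which replaces $(a,b)$ by $(1/b,1/a)$.

*Lemma 2:* For $d>0$, Relay$(d)$ for class 1 always uses at most $Cd$ features and planes. If $T$ is its number of features, then
$$D_1\mathbb E_1T-\mathbb E_1S_T\le C\qquad\text{and}\qquad\mathbb E_1|S_T-d|\le C.$$

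### D. The Complete Tree

Let $h=h(\mathcal L)$. Add $h+2$ to each point of the separated set of Remark 1. This gives at most $h$ *checkpoints* $\Lambda_1<\Lambda_2<\cdots$, and every $L\in\mathcal L$ has a checkpoint with
$$L+1\le\Lambda_j\le L+2h+3.\tag{6}$$
For each checkpoint $\Lambda$ in turn, the tree runs the following phases on fresh planes. Here $S$ is the log-likelihood ratio of everything read so far.

Phase 1) If $|S|<2\log\Lambda$, read a block of size $\lceil\sqrt\Lambda\rceil$.

Phase 2) Guess class 1 if $S>0$, and class 0 otherwise. If $|S|<\Lambda$, run Relay$(\Lambda-|S|)$ for the guessed class.

Phase 3) While $|S|<\Lambda$, read fresh eigenvectors of $\Sigma_0^{-1}\Sigma_1$ with eigenvalue $b$. Read at most $\lceil C_1\Lambda\rceil$ of them, where $C_1$ is a large constant.

The test of level $L$ stops at the end of Phase 3 for a checkpoint satisfying (6), and decides according to the sign of $S$.

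## VI. Conclusion

For centered Gaussian classes with extreme eigenvalues $a<1<b$ of large multiplicity, the best sequential test with linear features uses $L/D_y+O(1)$ of them on average. Restricting the features to eigenvectors loses a constant factor. Growing one tree for all levels up to $L$ loses order $\sqrt L$ features, whatever criterion is used to grow it.

The constants in (1) and (2) are not optimized and do not match, and we make no claim about moderate dimensions such as the $N=64$ of [1]. Theorem 1 needs no assumption on multiplicities, but it need not be tight when few eigenvalues lie near $a$ and $b$. Such spectra, unequal means and estimated covariances are not settled here.

## Appendix

## VII. Proof of the Lower Bounds

By the symmetry between the classes, it suffices to treat $y=1$. From now on we write $\mathbb E$, $\mathcal P$ and $D$ for $\mathbb E_1$, $\mathcal P_1$ and $D_1$. For bounded stopping times $\sigma\le\sigma'$, a change of measure gives
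$$\mathbb E\big[e^{-(S_{\sigma'}-S_\sigma)}\,\big|\,\text{the past at time }\sigma\big]=1.\tag{7}$$
Hence the increment $S_{\sigma'}-S_\sigma$ has nonnegative conditional mean, and its negative part has conditional mean at most 1.

*Proof of Lemma 1:* a) Since $2\psi(\lambda)=a+b-\lambda-ab/\lambda$, the inverse and the determinant cancel when $M_t+F_t$ is added to (4). What remains is
$$S_t+M_t+F_t=Dt+\tfrac12(a+b-1)(\|x_t\|^2-t)-\tfrac12\big(\langle x_t,Hx_t\rangle-\operatorname{tr}H_t\big).$$
The stated increments follow from $x_t=x_{t-1}+\xi_tg_t$ and $\langle g_t,Hx_{t-1}\rangle=\langle g_t,r_{t-1}\rangle$. They are conditionally centered, because $g_t$ and $r_{t-1}$ are determined by the past.

b) We have
$$\langle x_s,H_t^{-1}x_s\rangle=\max_{w\in\mathcal V_t}\big(2\langle x_s,w\rangle-\langle w,Hw\rangle\big),$$
which is nondecreasing in $t\ge s$. The other terms of $\langle x_s,\psi(H_t)x_s\rangle$ do not depend on $t$.

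c) Let $w=P_{t-1}Hg_t$. The Schur complement
$$\theta':=\frac{\det H_t}{\det H_{t-1}}=\theta_t-\langle w,H_{t-1}^{-1}w\rangle$$
satisfies $a\le\theta'\le\theta_t\le b$ and $\theta_t-\theta'\le\|w\|^2/a$. The claim follows from $F_t-F_{t-1}=\kappa(\theta_t)+\frac12\log(\theta_t/\theta')$.

d) The recursion follows from the definition of $r_t$. If $H^2=(a+b)H-ab\,\mathrm{Id}$, then
$$\|r_t\|^2=\|Hx_t\|^2-\|H_tx_t\|^2=\langle x_t,2H_t\psi(H_t)x_t\rangle\ge2aM_t.\qquad\square$$

*Proof of Theorem 1-a):* Let $A$ be the event that the test decides class 1. On $A$, bound $(L-S_\tau)^+$ by $e^{L-S_\tau}$. On $A^c$, bound it by $2L+e^{-L-S_\tau}$. This gives
$$\mathbb E(L-S_\tau)^+\le e^L\mathcal P_0(A)+2L\,\mathcal P_1(A^c)+e^{-L}\le3.\tag{8}$$
By Lemma 1-a) and optional stopping, $D\,\mathbb E\tau=\mathbb E(S_\tau+M_\tau+F_\tau)\ge L-3$. $\square$

The same identity, combined with (8), gives the stronger inequality
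$$\mathbb E\big(|S_\tau-L|+M_\tau+F_\tau\big)\le D\,\mathbb E\tau-L+6.\tag{9}$$

*Proof of Theorem 1-b):* Let $K=h(\mathcal L)$. Take levels $L_1<\cdots<L_K$ in $\mathcal L$ with gaps at least $K$, and let $\tau_1,\ldots,\tau_K$ be their tests. Put
$$B:=\max_j\,(D\,\mathbb E\tau_j-L_j+6),\qquad\gamma:=\min_{[a,b]}(\kappa+\psi).$$
We have $\gamma>0$, because $\kappa$ vanishes only at 1 and $\psi(1)>0$.

We shall show that $B>\delta^2K$ whenever $K\ge K_0$, for a small constant $\delta$ and a large constant $K_0$. Part a) covers $K<K_0$, so this proves (1). Suppose then that $B\le\delta^2K$, and set $p:=\lceil\delta K\rceil$.

*Ordering the tests.* Call an index $j$ *accurate* if $|S_{\tau_j}-L_j|\le K/4$. By (9), each index is inaccurate with probability at most $4\delta^2$.

Let $\Omega$ be the event that $S_{\tau_i}>S_{\tau_j}-K/2$ for all $i,j$ with $\tau_j\le\tau_i$. Apply (7) and Markov's inequality to the times $\tau_j\le\max(\tau_i,\tau_j)$. This gives $\mathcal P(\Omega^c)\le K^2e^{-K/2}$.

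If $i<j$ are both accurate, then $S_{\tau_j}-S_{\tau_i}\ge K/2$. On $\Omega$, this forces $\tau_i<\tau_j$.

*Good indices.* Extend $(\xi_t)$ beyond $t=N$ by independent standard normal variables. For $j<K$, define the stopping time
$$\sigma_j:=\min\{\max(\tau_j,\tau_{j+1}),\ \tau_j+p\}.$$
Call $j$ *good* if the following four conditions hold.

1. The event $\Omega$ holds, and $j$, $j+1$ and $K$ are accurate.
2. $S_{\sigma_j}-S_{\tau_j}<K/2$.
3. $\sum_{\tau_j<t\le\tau_j+p}\xi_t^2\ge p/2$.
4. $M_{\tau_j}+M_{\tau_{j+1}}\le\gamma p/8$.

Lemma 1-a) gives
$$\mathbb E(S_{\sigma_j}-S_{\tau_j})\le Dp+\mathbb E(M_{\tau_j}+F_{\tau_j})\le Dp+B.$$
By (7), the positive part of this increment has mean at most $Dp+B+1$. Now use Markov's inequality for conditions 2 and 4, and Chebyshev's inequality for condition 3. The probability that $j$ is not good is at most
$$K^2e^{-K/2}+12\delta^2+\frac{2(Dp+B+1)}{K}+\frac8p+\frac{16B}{\gamma p}.$$
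This is at most $1/2$ if $\delta$ is small enough and then $K_0$ is large enough.

*Each good index causes a loss.* Let $j$ be good. Condition 1 gives $\tau_j<\tau_{j+1}\le\tau_K$ and $S_{\tau_{j+1}}-S_{\tau_j}\ge K/2$. Condition 2 then shows that $\sigma_j\ne\tau_{j+1}$, so $\tau_{j+1}>\tau_j+p$. By condition 3, the vector
$$w_j:=x_{\tau_{j+1}}-x_{\tau_j}\in\mathcal V_{\tau_K}$$
satisfies $\|w_j\|^2\ge p/2$. Since $\psi(H_{\tau_K})$ is positive semidefinite, Lemma 1-b) and condition 4 give
$$\langle w_j,\psi(H_{\tau_K})w_j\rangle\le2M_{\tau_j}+2M_{\tau_{j+1}}\le\frac\gamma2\|w_j\|^2.$$
By the definition of $\gamma$, it follows that $\langle w_j,\kappa(H_{\tau_K})w_j\rangle\ge\frac\gamma2\|w_j\|^2$.

On $\Omega$ the accurate tests stop in the order of their levels. The intervals $(\tau_j,\tau_{j+1}]$ of the good indices are therefore disjoint, and the corresponding $w_j$ are orthogonal. Since $\kappa(H_{\tau_K})$ is positive semidefinite, its trace $F_{\tau_K}$ is at least $\gamma/2$ times the number of good indices. With (9), we obtain
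$$B\ge\mathbb EF_{\tau_K}\ge\gamma(K-1)/4.$$
This contradicts $B\le\delta^2K$ when $\delta^2<\gamma/8$ and $K\ge2$. $\square$

*Proof of Theorem 3:* a) A new eigenvector with eigenvalue $\lambda$ increases $S$ by $\kappa(\lambda)\le\max\{\kappa(a),\kappa(b)\}$ in conditional mean. Apply optional stopping and (8).

b) Let $n=\lceil C_2L\rceil$ for a large constant $C_2$, and assume that both multiplicities are at least $n$. During the first $n$ steps, ADA chooses between the eigenvalues $a$ and $b$ [1, Thm. 3(a)]. Hence $\mathbb Ee^{-S_t/2}\le q^t$ for $t\le n$, where $q<1$ is the larger of the Bhattacharyya coefficients of these two features.

As the posterior probability $\pi$ of class 1 tends to 1, the mutual information of the feature $b$ minus that of the feature $a$ is equivalent to $(1-\pi)\big(\kappa(1/b)-\kappa(1/a)\big)$ [1, Lemma 2]. By (3), there is thus a constant $s_*$ such that ADA chooses $a$ whenever $S_t\ge s_*$. Therefore
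$$\mathbb ES_{\min(\tau,n)}\le\kappa(a)\,\mathbb E\tau+\kappa(b)\sum_{t<n}\mathcal P(S_t<s_*)\le\kappa(a)\,\mathbb E\tau+\frac{\kappa(b)\,e^{s_*/2}}{1-q}.$$
On the other hand,
$$\min(S_\tau,L)\le S_{\min(\tau,n)}+(L-S_n)^+.$$
The left side has mean at least $L-3$ by (8). The last term has mean at most $e^{L/2}q^n\le1$ if $C_2$ is large. Thus $\kappa(a)\,\mathbb E\tau\ge L-C$. $\square$

## VIII. Proof of the Upper Bound

*Proof of Lemma 2:* If $J=0$, then $T=0$ and $d<R_*^2$, and there is nothing to prove. Assume $J\ge1$. For large $R_*$, we have $R_{i+1}\le R_i/2$ and $z_i\le z_{i-1}/2$ for $1\le i\le J$. Also $R_J<R_*^{4/3}$. Each feature uses one fresh plane, and
$$T\le\sum_{i\le J}(2z_{i-1}/D+1)\le Cd.$$
We apply Lemma 1 in the sum of these planes, where $a$ and $b$ are the only eigenvalues of $H$.

*The residuals.* Let $\xi_i^*:=\langle X,g_i^*\rangle$ and $\eta_i:=|\langle g_i^*,u_i^*\rangle|$. Since $\rho_i\perp u_i^*$, we have $\eta_i\le R_{i+1}/\|\rho_i\|$.

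The vectors $\rho_i$ and $R_{i+1}u_i^*$ differ by a multiple of $g_i^*$. By Lemma 1-d), the residual just after stage $i$ is therefore within $b|\xi_i^*|$ of
$$R_{i+1}\big(u_i^*-\langle u_i^*,g_i^*\rangle g_i^*\big).$$
For $i=J$, this and the second part of Lemma 1-d) give
$$\mathbb EM_T\le C.\tag{10}$$
For $i<J$, put $Q_i:=b|\xi_i^*|+\beta(\sum\xi_t^2)^{1/2}$, where the sum runs over Step 2 of stage $i+1$. Then
$$\|\rho_{i+1}\|\le R_{i+1}+Q_i,\qquad\|\rho_{i+1}-R_{i+1}u_i^*\|\le R_{i+1}\eta_i+Q_i.\tag{11}$$
The number $n_{i+1}\le2z_i/D$ is chosen before these features are read, so
$$(\mathbb EQ_i^6)^{1/6}\le C\sqrt{z_i}=CR_{i+1}R_i^{-1/8}.\tag{12}$$
Moreover, $\|\rho_1\|^2/\beta^2$ is chi-squared with $n_1$ degrees of freedom, and $d/(4D)\le n_1\le2d/D$ for large $R_*$. Hence $\mathbb E\|\rho_i\|^6\le CR_i^6$ for all $i\le J$.

*The loss.* Set $c_0:=\min\{1/2,\ \beta/\sqrt{8D}\}$. For $1\le i<J$, let $G_i$ be the event that
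$$\|\rho_1\|\ge c_0R_1\qquad\text{and}\qquad Q_j\le R_{j+1}R_j^{-1/16}\ \text{ for all }j\le i.$$
Chebyshev's inequality, (12) and the geometric decay of the $R_j$ give
$$\mathcal P(G_i^c)\le CR_1^{-2}+C\sum_{j\le i}R_j^{-1/16}\le CR_i^{-1/16}.$$

On $G_i$, we claim that for all $j\le i$,
$$\eta_j\le R_j^{-1/16}\qquad\text{and}\qquad\Big\|\frac{\rho_{j+1}}{R_{j+1}}-u_j^*\Big\|\le2R_j^{-1/16}\le\frac12.\tag{13}$$
Indeed, $\|\rho_j\|\ge c_0R_j$ implies $\eta_j\le R_j^{-1/4}/c_0$. For large $R_*$, this and (11) give (13). In turn, (13) implies $\|\rho_{j+1}\|\ge c_0R_{j+1}$, so the claim follows by induction.

Since $R_{i+2}/R_{i+1}\le R_i^{-1/16}$, (13) shows that $\|g_{i+1}^*-u_i^*\|\le6R_i^{-1/16}$ on $G_i$. We have $\langle u_i^*,Hu_i^*\rangle=1$, and $Hu_i^*$ lies in the plane of $u_i^*$. Among the vectors read before $g_{i+1}^*$, only $g_i^*$ has a component in this plane, and that component has norm $\eta_i$.

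By Lemma 1-c), reading $g_{i+1}^*$ therefore increases $F$ by at most $CR_i^{-1/16}$ on $G_i$, and by at most $C$ elsewhere. Reading $g_1^*$ increases $F$ by at most $C$, and Step 2 does not increase it. Thus
$$\mathbb EF_T\le C+C\sum_{i<J}R_i^{-1/16}\le C.\tag{14}$$
Lemma 1-a), (10) and (14) give the first inequality of the lemma.

*The final position.* Write $f_i=f_{i-1}-Dn_i-\nu_i$. By Lemma 1-a) and c), $\nu_i$ is a bounded term plus the increment of $Z$ over stage $i$. This increment consists of

- a constant multiple of a sum of $n_i\le CR_i^2$ independent variables $\xi_t^2-1$;
- a bounded multiple of $(\xi_i^*)^2-1$;
- a term of modulus at most $|\xi_i^*|\,\|\rho_i\|$, where $\xi_i^*$ is independent of $\rho_i$.

Hence $\mathbb E\nu_i^6\le CR_i^6$.

Put $o_i:=(|f_i-z_i|-z_i/2)^+$, so that $o_0=0$. If $|f_{i-1}-z_{i-1}|\le z_{i-1}/2$, then $f_{i-1}-z_i\in[0,2z_{i-1}]$, and Step 1 matches this value to within $D$. In general it matches it to within $D+o_{i-1}$. Therefore
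$$|f_i-z_i|\le o_{i-1}+D+|\nu_i|,\qquad o_i\le o_{i-1}+(D+|\nu_i|-z_i/2)^+.$$
The last term has mean at most $CR_i^6/z_i^5=CR_i^{-1/4}$. Summing over $i$ gives $\mathbb Eo_{J-1}\le C$. Since $R_J$ and $z_J$ are bounded, it follows that $\mathbb E|f_J|\le C$. Finally, $d-S_T=f_J+M_T$, so (10) gives the second inequality. $\square$

*Proof of Theorem 2:* Each checkpoint $\Lambda$ uses at most $C\Lambda$ planes, and $\Lambda\le4\sup\mathcal L$. The assumed multiplicities therefore suffice. We argue under class 1; the argument under class 0 is the same with $-S$ in place of $S$.

*Error probability.* Let $T_j$ be the time at which the phases for $\Lambda=\Lambda_j$ end. By (7), $\mathcal P(S_{T_j}\le-\Lambda)\le e^{-\Lambda}$.

The event $|S_{T_j}|<\Lambda$ requires the $\lceil C_1\Lambda\rceil$ increments of Phase 3 to have sum below $2\Lambda$. Its probability is at most $e^\Lambda q^{C_1\Lambda}$, where $q<1$ is their Bhattacharyya coefficient. For large $C_1$, the error probability is thus at most $2e^{-\Lambda}$, which is at most $e^{-L}$ by (6).

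*Expected length.* For a phase that runs from $\sigma$ to $\sigma'$, define its *waste* and its *overshoot* as
$$\mathbb E\big[D(\sigma'-\sigma)-(S_{\sigma'}-S_\sigma)\big]\qquad\text{and}\qquad\mathbb E\big[(S_{\sigma'}-\Lambda)^+-(S_\sigma-\Lambda)^+\big].$$
We show that both are at most $C$ for every phase. Each phase uses fresh planes, so its own log-likelihood ratio is added to $S$.

In Phase 1, the waste is at most $D$ by Section V-B. Let $W$ be the log-likelihood ratio of the block. Since $2\log\Lambda\le3\Lambda/4$, the overshoot is at most
$$\mathbb E(W-\Lambda/4)^+\le\mathbb EW^2/\Lambda\le C.$$

The guess in Phase 2 can be wrong only if $S\le-2\log\Lambda$ before Phase 1, or if the block is read and $W\le2\log\Lambda$. By (7) and the Bhattacharyya bound, this has probability at most
$$\Lambda^{-2}+\Lambda e^{-c\sqrt\Lambda}\le C\Lambda^{-2}.$$
Phases 2 and 3 each read at most $C\Lambda$ features. Given a wrong guess, their conditional waste and overshoot are at most $C\Lambda$, by (7) and Lemma 1-a) applied to their fresh planes. Wrong guesses therefore contribute at most $C$.

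Suppose now that the guess is right. If $S\ge\Lambda$, nothing more is read for this checkpoint. Otherwise, Lemma 2 bounds the waste and the overshoot of Phase 2. It also shows that $(\Lambda-S)^+$ has bounded conditional mean at the start of Phase 3.

For Phase 3 we use Lorden's inequality [14]: a random walk with i.i.d. steps $\zeta$ of positive mean exceeds any nonnegative boundary, at its first passage, by at most $\mathbb E[(\zeta^+)^2]/\mathbb E\zeta$ on average. Phase 3 ends no later than the first passage above $\Lambda$, so its overshoot is bounded. By Wald's identity, its conditional mean length is at most $C(1+(\Lambda-S)^+)$, so its waste is bounded as well.

The checkpoints increase, so we can sum these bounds over the first $j$ of them:
$$D\,\mathbb ET_j\le\mathbb ES_{T_j}+Cj\le\Lambda_j+\mathbb E(S_{T_j}-\Lambda_j)^++Cj\le\Lambda_j+Cj.$$
Since $j\le h(\mathcal L)$, (6) gives (2). $\square$
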